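\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,indentfirst}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Es}{\mathbb E_\sigma}
\newcommand{\I}{\mathcal I}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{A Short Proof of Asymptotic Normality for a Two-step Network
Formation Estimator with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\textbf{Abstract}}
I give a short proof of the main theorem of \citet{wu}, the root-$n$
asymptotic normality of a two-step estimator for a network formation game
with privately known fixed effects. After each fixed effect is mapped to the
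unit interval, one Taylor expansion on a fixed rectangle linearizes the
concentrated score. Concavity then gives consistency and a linear
representation at once. No preliminary convergence result for the fixed
effects is needed, their support may be unbounded, and the remainder is
$O_p(n^{-1})$. The printed theorem needs a corrected normalization and a
condition that the variance does not vanish. I show that these corrections
cannot be avoided.

\section{Introduction}

Whether one person links to another depends on how the other is expected to
behave, and on traits that only the first person knows. \citet{wu} studies a
directed network of $n$ agents with both features, in which
\begin{align}
 G_{ij}=\mathbf 1\{Z_{ij}'\beta_0+A_{i0}+\varepsilon_{ij}\geqslant0\}.
 \label{link}
\end{align}
Here $A_{i0}$ is a fixed effect and $Z_{ij}$ contains equilibrium beliefs.
The beliefs are estimated by link frequencies, and $(\beta_0,A_0)$ is then
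estimated by joint maximum likelihood. The main result of that paper, its
Theorem 3, is that $\sqrt n(\hat\beta-\beta_0)$ is asymptotically normal and
has no incidental parameter bias.

The argument of \citet{wu}, the only one I know of, combines the two-step
approach of \citet{leung} and \citet{ridder} with the fixed effects analysis
of \citet{graham}. It goes through a uniform law of large numbers in $n+d$
parameters, a uniform rate for $\hat A$ based on a fixed point lemma of
\citet{graham}, a linear expansion of every $\hat A_i$, the limit of the
concentrated Hessian, and a six-term expansion of the score. I replace these
five stages by one inequality for the score, Lemma \ref{score}, which holds
on the whole parameter set. It rests on the fact that a logit probability is
a smooth function of $\tau=e^A/(1+e^A)$ on the \emph{closed} interval
$[0,1]$, with slope bounded away from zero. One can therefore expand without
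first locating $\hat A_i$. Apart from the final central limit theorem, the
probabilistic part of the proof consists of variance calculations.

The individual devices have precedents. Localizing a maximizer by concavity
is the method of \citet{hjort}; \citet{egger} apply it to a concentrated
score with fixed effects. Weighted demeaning of the regressors is standard
in nonlinear panels \citep{hahn,fvw,czarnowske}. \citet{davezies} map a logit
fixed effect to $[0,1]$ in order to study average effects. The exchange of
estimated beliefs for realized links inside an average is taken from
\citet{wu}. What I add is the use of the change of variable to bound the
score globally, and the resulting proof. In a different direction,
\citet{yan} relax compactness of the fixed effects in dyadic models by
penalizing the likelihood and allowing logarithmic growth.

Theorem 3 of \citet{wu} is not correct exactly as printed. Its denominator
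contains a stray factor, its variance formula is not well defined, and it
does not exclude a vanishing variance. I prove it for the same model and
estimator with these three points repaired.

Sections 2 and 3 describe the model and the estimator. Section 4 states the
theorems, Section 5 explains the repairs, and Section 6 concludes. All proofs
are in the Appendix, and none of them uses a result of \citet{wu}.

\section{The Model}

Agent $i\in\{1,\dots,n\}$ has a public attribute $X_i$, and privately
observes $A_{i0}\in\mathbb R$ and $(\varepsilon_{ij})_{j\neq i}$. Agents
simultaneously choose their links $G_i=(G_{ij})_{j\neq i}\in\{0,1\}^{n-1}$.
Agent $i$ receives
\begin{align*}
 \sum_{j\neq i}G_{ij}(\zeta_{ij}'\beta_0+A_{i0}+\varepsilon_{ij}),\qquad
 \zeta_{ij}=\Big(W_{ij}',\ G_{ji},\ \frac1{n-2}\sum_{k\neq i,j}G_{jk}\Big)'
 \in\mathbb R^d,
\end{align*}
where $W_{ij}$ is a known function of $(X_i,X_j)$. A Bayesian Nash
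equilibrium is symmetric if its link probabilities depend on the pair $(i,j)$
only through $(X_i,X_j,A_{i0})$.

\begin{assumption}\label{a1}
(a) The $X_i$ take values in a fixed finite set $\{x_1,\dots,x_T\}$.
(b) Given $X$, the $A_{i0}$ are independent, and the law of $A_{i0}$ depends
only on $X_i$. (c) The $\varepsilon_{ij}$ are i.i.d.\ standard logistic and
independent of $(X,A_0)$.
\end{assumption}

\begin{assumption}\label{a2}\textbf{(Equilibrium Selection)}
Agents play a symmetric equilibrium $\sigma$, selected as a function of $X$
and of a public signal that is independent of $(A_0,\varepsilon)$ given $X$.
\end{assumption}

These are the first two assumptions of \citet{wu}, with the conditional
independence used in that paper's proofs written out. Let $\Es$ denote
expectation given $(X,\sigma)$, let $\Lambda(x)=e^x/(1+e^x)$, and put
\begin{align*}
 q_{ij}=\Es G_{ij},\qquad
 Z_{ij}=\Es\zeta_{ij}=\Big(W_{ij}',\ q_{ji},\
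 \frac1{n-2}\sum_{k\neq i,j}q_{jk}\Big)'.
\end{align*}
The payoff is linear in the agent's own links, so the best response is
(\ref{link}). This has two consequences.
\begin{itemize}
\item[(P1)] Given $(X,\sigma,A_0)$, the $G_{ij}$ are independent Bernoulli
variables with means $Q_{ij}=\Lambda(Z_{ij}'\beta_0+A_{i0})$.
\item[(P2)] Given $(X,\sigma)$, the pairs $(A_{i0},G_i)$ are independent
across $i$, and $q_{ij}$ and $Z_{ij}$ depend on $(i,j)$ only through
$(X_i,X_j)$.
\end{itemize}

\section{Estimation}

Let $N=n(n-1)$ and let $|\cdot|$ be the Euclidean norm. For an array
$Y=(Y_{ij})_{i\neq j}$ write
\begin{align*}
 \av Y=\frac1N\sum_i\sum_{j\neq i}Y_{ij},\qquad \|Y\|=\av{|Y|^2}^{1/2}.
\end{align*}
Arrays are multiplied entry by entry, and a quantity indexed by $i$ alone is
treated as an array with constant rows. A \emph{cell} is the set of pairs
$i\neq j$ with a given value of $(X_i,X_j)$. Let $\Pi Y$ be the array
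obtained by replacing each entry of $Y$ with the average over its cell. Then
\begin{align}
 \av{YU}=\av{(\Pi Y)U}\quad\text{whenever $U$ is constant on cells.}
 \label{swap}
\end{align}

The first step sets $\hat q=\Pi G$, and defines $\hat Z$ as $Z$ with $\hat q$
in place of $q$. Both $Z$ and $\hat Z$ are bounded and constant on cells.

\begin{lemma}\label{cells}
(a) Suppose that $|Y_{ij}|\leqslant b$ and $\Es Y_{ij}=0$, and that either
the rows or the columns of $Y$ are independent given $(X,\sigma)$. Then
$\Es\|\Pi Y\|^2\leqslant b^2T/n$.

(b) Under Assumptions \ref{a1} and \ref{a2}, $\hat Z=\Pi\zeta$ and
$\|\hat Z-Z\|=O_p(n^{-1/2})$.
\end{lemma}

The second step takes $\hat\beta$ to be any maximizer, over a set
$\mathbb B\subset\mathbb R^d$, of the concentrated log-likelihood
\begin{align*}
 \mathcal L_n^c(\beta)=\sup_{A\in\mathbb R^n}
 \big\langle G(\hat Z'\beta+A)-\ln(1+e^{\hat Z'\beta+A})\big\rangle .
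\end{align*}
This is a partial supremum of a jointly concave function, so it is concave on
$\mathbb R^d$. The supremum is taken row by row. Its maximizer
$\hat A_i(\beta)$ is the unique solution in $[-\infty,\infty]$ of
\begin{align}
 \sum_{j\neq i}(G_{ij}-\hat Q_{ij})=0,\qquad
 \hat Q_{ij}=\Lambda\big(\hat Z_{ij}'\beta+\hat A_i(\beta)\big).
 \label{foc}
\end{align}
If row $i$ of $G$ is all zeros or all ones, then $\hat A_i(\beta)$ is
infinite, $\hat Q_{ij}=G_{ij}$, and the row contributes zero to
$\mathcal L_n^c$ for every $\beta$. Otherwise $\hat A_i(\beta)$ is finite,
and smooth by the implicit function theorem. Thus $\mathcal L_n^c$ is always
differentiable, and by (\ref{foc}) its gradient is
\begin{align*}
 S_n(\beta)=\av{\hat Z(G-\hat Q)}.
\end{align*}

\section{Asymptotic Analysis}

Define the weights and the demeaned regressors
\begin{align*}
 w_{ij}=Q_{ij}(1-Q_{ij}),\qquad
 R_{ij}=Z_{ij}-\frac{\sum_{k\neq i}w_{ik}Z_{ik}}{\sum_{k\neq i}w_{ik}}.
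\end{align*}
The array $R$ is bounded, and every row of $wR$ sums to zero. In particular
$\av{wRZ'}=\av{wRR'}$.

\begin{assumption}\label{a3}\textbf{(Parameter Set)}
$\mathbb B$ is compact and has $\beta_0$ in its interior.
\end{assumption}

\begin{assumption}\label{a4}\textbf{(Information)}
$-\av{wRZ'}$ converges in probability to a nonsingular constant matrix
$\I_0$.
\end{assumption}

This $\I_0$ is the matrix in equation (14) of \citet{wu}, whose Theorem 3
presupposes Assumption \ref{a4} by using $\I_0^{-1}$. I need neither the
separate identification assumption of that paper nor its bounds on the fixed
effects.

Let $m_{ij}=\Es[w_{ij}R_{ij}]$. Given $(X,\sigma)$, the vector $w_{ij}R_{ij}$
is a function of $(X_i,X_j,A_{i0})$, so $m$ is constant on cells. Define
\begin{align*}
 \I_n&=-\av{mZ'}, &
 V_j&=\frac1{n-1}\sum_{i\neq j}m_{ij}\,\beta_0'(\zeta_{ij}-Z_{ij}),\\
 \bar V&=\frac1n\sum_jV_j, &
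 \Omega_n&=\frac1n\sum_j\Es[V_jV_j'].
\end{align*}
Given $(X,\sigma)$, the vector $V_j$ depends only on $G_j$. By (P2), the
$V_j$ are conditionally independent with mean zero. They are also uniformly
bounded, so $\bar V=O_p(n^{-1/2})$.

\begin{theorem}\label{linear}\textbf{(Consistency and Linear Representation)}
Under Assumptions \ref{a1}--\ref{a4}, $\I_n\xrightarrow{p}\I_0$ and
\begin{align*}
 \hat\beta-\beta_0=\I_n^{-1}\bar V+O_p(n^{-1}).
\end{align*}
\end{theorem}

\begin{theorem}\label{normal}\textbf{(Asymptotic Normality)}
Let Assumptions \ref{a1}--\ref{a4} hold, let $a\in\mathbb R^d$, and put
$s_n=(a'\I_0^{-1}\Omega_n\I_0^{-1}a)^{1/2}$. If $1/s_n=O_p(1)$, then
\begin{align*}
 \frac{\sqrt n\,a'(\hat\beta-\beta_0)}
 {(a'\I_0^{-1}\Omega_n\I_0^{-1}a)^{1/2}}\xrightarrow{d}N(0,1).
\end{align*}
If $\I_0$ is replaced by $\I_n$ throughout, it suffices that
$ns_n^2\xrightarrow{p}\infty$.
\end{theorem}

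A uniform rate for $\hat A=\hat A(\hat\beta)$ is an input to the original
proof. Here it is a by-product.

\begin{corollary}\label{fe}
Under Assumptions \ref{a1}--\ref{a4},
$\max_i|\Lambda(\hat A_i)-\Lambda(A_{i0})|=O_p(\sqrt{\ln n/n})$.
\end{corollary}

Suppose, for instance, that the $A_{i0}$ lie in a fixed compact subset of the
interior of a set $\mathbb A$. Then $\hat A\in\mathbb A^n$ with probability
tending to one. Both theorems therefore also cover the estimator that
restricts $A$ to $\mathbb A^n$.

\section{The Normalization}

Theorem \ref{normal} differs from the printed Theorem 3 of \citet{wu} in
three ways.

First, the printed denominator has an extra factor $|a|^{-1/2}$. With this
factor, replacing $a$ by $4a$ doubles the statistic, so the limit cannot be
$N(0,1)$ for every $a$. For unit vectors the factor has no effect.

Second, the printed $\Omega_n$ is built from the sums
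$n^{-1}\sum_{j\neq i}M_{ij}(\zeta_{ij}-Z_{ij})$, and the terms in the
definition of $M_{ij}$ have incompatible dimensions. Moreover, these sums
involve the same links for different $i$, so they are not independent. My
$V_j$ uses $m_{ij}\beta_0'$ for $M_{ij}$ and sums over the other index.

Third, the Lindeberg step in \citet{wu} needs a lower bound on the variance,
which is not stated there. The bound in Theorem \ref{normal} expresses that
$n^{-1/2}$ is the true rate in the direction $a$. Indeed, if
$s_n\xrightarrow{p}0$, Theorem \ref{linear} gives
$\sqrt n\,a'(\hat\beta-\beta_0)\xrightarrow{p}0$.

The next proposition shows that any valid variance formula is asymptotically
equivalent to mine, and that no formula works in every case. It is not used
in the proofs of the theorems.

\begin{proposition}\label{forced}
(a) Under the conditions of Theorem \ref{normal}, let $\tilde s_n$ be a
positive function of $(X,\sigma)$ with
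$\sqrt n\,a'(\hat\beta-\beta_0)/\tilde s_n\xrightarrow{d}N(0,1)$. Then
$s_n/\tilde s_n\xrightarrow{p}1$.

(b) Let the $X_i$ be i.i.d.\ uniform on $\{0,1,2\}$, and let
$W_{ij}=\mathbf 1\{X_i=X_j\}$, $A_{i0}=X_i$, $\beta_0=(1,0,0)'$ and
$\mathbb B=[-2,2]^3$. Then Assumptions \ref{a1}--\ref{a4} and the assumptions
of \citet{wu} hold, but for $a=-\I_0\beta_0$,
\begin{align*}
 \liminf_{n\to\infty}\Pr\big(a'(\hat\beta-\beta_0)>0\big)>\tfrac12 .
\end{align*}
Hence no positive rescaling of $a'(\hat\beta-\beta_0)$ converges to $N(0,1)$.
\end{proposition}

\section{Conclusion}

The normal limit of the two-step estimator follows from a variance bound for
cell averages, one Taylor expansion, and concavity. Measuring the fixed
effects on the unit interval makes the expansion valid everywhere, so they
need not be bounded and need not first be shown to be estimated
consistently. The estimated beliefs produce the term of order $n^{-1/2}$.
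Everything else, including the incidental parameter bias, is $O_p(n^{-1})$.

\appendix
\section*{Appendix}
\setcounter{section}{1}

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and
nonrandom, and do not depend on $n$, $i$, $j$ or $\beta\in\mathbb B$.

\subsection{Lemmas}

\begin{lemma}\label{score}
Under Assumptions \ref{a1}--\ref{a3}, there are positive random variables
$\Delta_n=O_p(n^{-1})$ such that, for all $\beta\in\mathbb B$,
\begin{align*}
 \big|S_n(\beta)-\I_n(\beta-\beta_0)+\bar V\big|
 \leqslant C|\beta-\beta_0|^2+\Delta_n.
\end{align*}
\end{lemma}

\begin{proof}
Let $g_i=\frac1{n-1}\sum_{j\neq i}(G_{ij}-Q_{ij})$. By (P1),
$\mathbb Eg_i^2\leqslant1/(n-1)$. By (P2), Lemma \ref{cells}(a) applies to
the rows of $G-Q$ and of $wR-m$. Together with Lemma \ref{cells}(b), this
gives
\begin{align*}
 \delta_n:=\|g\|+\|\hat Z-Z\|+\|\Pi(G-Q)\|+\|\Pi(wR-m)\|=O_p(n^{-1/2}).
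\end{align*}
Fix $\beta\in\mathbb B$ and put $\delta=\delta_n+|\beta-\beta_0|$. The array
\begin{align}
 u:=\hat Z'\beta-Z'\beta_0
 =Z'(\beta-\beta_0)+\beta_0'(\hat Z-Z)+(\hat Z-Z)'(\beta-\beta_0)
 \label{u}
\end{align}
is constant on cells, and $\|u\|=O(\delta)$.

\medskip
\textit{Step 1. The fitted probabilities.}
For every $A\in[-\infty,\infty]$,
\begin{align*}
 \Lambda(x+A)=f(x,\Lambda(A)),\qquad
 f(x,\tau)=\frac{\tau e^x}{1-\tau+\tau e^x}.
\end{align*}
Let $L$ be a constant bounding all $|Z_{ij}'\beta|$ and $|\hat Z_{ij}'\beta|$
on $\mathbb B$. On the compact rectangle $[-L,L]\times[0,1]$ the function $f$
is smooth, and
\begin{align*}
 f_\tau=\frac{e^x}{(1-\tau+\tau e^x)^2}\geqslant e^{-L},\qquad
 f_x=f(1-f)=\tau(1-\tau)f_\tau .
\end{align*}
Put $\tau_i=\Lambda(A_{i0})\in(0,1)$ and
$h_i=\Lambda(\hat A_i(\beta))-\tau_i$. By the mean value theorem,
$\hat Q_{ij}-Q_{ij}=f_xu_{ij}+f_\tau h_i$, with the derivatives evaluated at
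some point of the rectangle. By (\ref{foc}), the left side averages to $g_i$
over $j$. Hence
\begin{align}
 |h_i|\leqslant e^L\Big(|g_i|+\frac1{n-1}\sum_{j\neq i}|u_{ij}|\Big).
 \label{h}
\end{align}
It follows that $\|h\|=O(\delta)$ and $\|\hat Q-Q\|=O(\delta)$. Taylor's
theorem at $(Z_{ij}'\beta_0,\tau_i)$ gives
\begin{align}
 \hat Q_{ij}-Q_{ij}=w_{ij}u_{ij}+w_{ij}\frac{h_i}{\tau_i(1-\tau_i)}+r_{ij},
 \qquad |r_{ij}|\leqslant C(u_{ij}^2+h_i^2).
 \label{taylor}
\end{align}
Multiply by $R_{ij}$ and average. The term in $h_i$ vanishes, because the
rows of $wR$ sum to zero. Thus
\begin{align}
 \av{R(\hat Q-Q)}=\av{wRu}+\av{Rr},\qquad \av{Rr}=O(\delta^2).
 \label{cancel}
\end{align}

\textit{Step 2. The score.}
The array $Z-R$ has constant rows, so $\av{(Z-R)(G-\hat Q)}=0$ by
(\ref{foc}). Using (\ref{swap}), then (\ref{cancel}) and the Cauchy--Schwarz
inequality,
\begin{align*}
 S_n(\beta)&=\av{R(G-\hat Q)}
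 +\big\langle(\hat Z-Z)\,[\Pi(G-Q)+Q-\hat Q]\big\rangle\\
 &=\av{R(G-Q)}-\av{wRu}+O(\delta^2).
\end{align*}
By (\ref{swap}) and Lemma \ref{cells}(b),
$\av{m\beta_0'(\hat Z-Z)}=\av{m\beta_0'(\zeta-Z)}=\bar V$. So (\ref{swap})
and (\ref{u}) give
\begin{align*}
 \av{wRu}=\av{mu}+\av{[\Pi(wR-m)]u}
 =-\I_n(\beta-\beta_0)+\bar V+O(\delta^2).
\end{align*}
Finally, by (P1), $\av{R(G-Q)}$ is an average of $N$ bounded, conditionally
independent terms with mean zero, so it is $O_p(n^{-1})$. The lemma holds
with $\Delta_n=|\av{R(G-Q)}|+C\delta_n^2+n^{-1}$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{cells}]
(a) Suppose the columns are independent; the other case is symmetric. Let
$n_t$ be the number of agents with attribute $x_t$. A nonempty cell
$(x_s,x_t)$ meets each of its $n_t$ columns in the same number of entries. On
this cell $\Pi Y$ is therefore an average of $n_t$ conditionally independent,
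centered vectors of length at most $b$, so
\begin{align}
 \Es|(\Pi Y)_{ij}|^2\leqslant b^2/n_t\quad\text{when }X_j=x_t.
 \label{entry}
\end{align}
The pairs with $X_j=x_t$ form a fraction $n_t/n$ of all pairs. Summing over
$t$ proves (a).

(b) The cell averages of $W_{ij}$ and $G_{ji}$ are $W_{ij}$ and
$\hat q_{ji}$. For the last coordinate, write
$\sum_{k\neq i,j}G_{jk}=\sum_{k\neq j}G_{jk}-G_{ji}$. The cell average of
$\sum_{k\neq j}G_{jk}$ is the mean out-degree of the agents with attribute
$X_j$. This mean equals $\sum_{k\neq j}\hat q_{jk}$, because the latter sum
is the same for all those agents and $\Pi$ preserves cell totals. Hence
$\hat Z=\Pi\zeta$ and $\hat Z-Z=\Pi(\zeta-Z)$. Given $(X,\sigma)$, column $j$
of $\zeta-Z$ is centered and depends only on $G_j$, so (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
By (\ref{swap}) and Lemma \ref{cells}(a),
$\I_n+\av{wRZ'}=\av{[\Pi(wR-m)]Z'}=o_p(1)$, so $\I_n\xrightarrow{p}\I_0$. As
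a nonsingular limit of $-\av{wRR'}$, the matrix $\I_0$ is negative definite.
Hence there is $\mu>0$ such that, with probability tending to one,
$v'\I_nv\leqslant-2\mu|v|^2$ for all $v$. With $C$ and $\Delta_n$ from Lemma
\ref{score}, put
\begin{align*}
 \beta^*=\beta_0+\I_n^{-1}\bar V,\qquad
 \rho=\mu^{-1}\big(\Delta_n+2C|\beta^*-\beta_0|^2\big)=O_p(n^{-1}).
\end{align*}
With probability tending to one, $2C\rho<\mu$ and the closed ball of radius
$\rho$ about $\beta^*$ lies in $\mathbb B$. Lemma \ref{score} then gives, for
all $|v|=\rho$,
\begin{align*}
 v'S_n(\beta^*+v)\leqslant v'\I_nv+\rho(2C\rho^2+\mu\rho)
 \leqslant-\rho^2(\mu-2C\rho)<0.
\end{align*}
By concavity, $\mathcal L_n^c$ is strictly decreasing along each ray from
$\beta^*$ once the ray leaves the ball. Every maximizer therefore satisfies
$|\hat\beta-\beta^*|\leqslant\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
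Let $J$ be $\I_0$ or $\I_n$, according to the case, and put
$\xi_j=a'J^{-1}V_j$. By Theorem \ref{linear},
$\sqrt n\,a'(\hat\beta-\beta_0)-n^{-1/2}\sum_j\xi_j$ is $o_p(1)$ in the first
case and $O_p(n^{-1/2})$ in the second. In both cases it is $o_p(s_n)$.

The Berry--Esseen inequality \citep[Section XVI.5]{feller} states that
independent centered variables with $B^2=\sum_j\mathbb E\xi_j^2>0$ satisfy
$\sup_x|\Pr(\sum_j\xi_j\leqslant Bx)-\Phi(x)|
\leqslant6B^{-3}\sum_j\mathbb E|\xi_j|^3$. Apply it given $(X,\sigma)$. Then
$B^2=ns_n^2$, and $|\xi_j|\leqslant C$ on an $(X,\sigma)$-measurable event
whose probability tends to one. On that event,
\begin{align}
 \sup_x\Big|\Pr\Big(\frac{\sum_j\xi_j}{\sqrt n\,s_n}\leqslant x\,\Big|\,
 X,\sigma\Big)-\Phi(x)\Big|\leqslant\frac{6C}{\sqrt n\,s_n}
 \xrightarrow{p}0.
 \label{be}
\end{align}
Bounded convergence removes the conditioning.
\end{proof}

This completes the proof of the main theorem. The remaining proofs concern
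the two supplementary statements.

\begin{proof}[Proof of Corollary \ref{fe}]
Use (\ref{h}) at $\beta=\hat\beta$. By (P1) and the inequality of
\citet{hoeffding}, $\Pr(|g_i|>x)\leqslant2e^{-2(n-1)x^2}$, so
$\max_i|g_i|=O_p(\sqrt{\ln n/n})$. By (\ref{entry}), each row average of
$|\hat Z-Z|^2$ has expectation $O(n^{-1})$. These averages depend on $i$ only
through $X_i$, so their maximum is $O_p(n^{-1})$. Since
$\hat\beta-\beta_0=O_p(n^{-1/2})$, the row averages of $|u|$ are uniformly
$O_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{forced}]
(a) The approximation (\ref{be}) is conditional on $(X,\sigma)$. So every
subsequence has a further subsequence along which
$(\sqrt n\,a'(\hat\beta-\beta_0)/s_n,\ s_n/\tilde s_n)$ converges in law to a
pair $(U,\kappa)$, where $U\sim N(0,1)$ is independent of
$\kappa\in[0,\infty]$. By hypothesis $\kappa U\sim N(0,1)$. Comparing second
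and fourth moments gives $\mathbb E\kappa^2=\mathbb E\kappa^4=1$, so
$\kappa=1$ almost surely.

\medskip
(b) \textit{Step 1. The assumptions.}
There is no strategic effect, so the equilibrium is unique and
$q_{ij}=Q_{ij}=\Lambda(W_{ij}+X_i)$. The fixed effects are i.i.d.\ and
bounded. It remains to check Assumption \ref{a4} and identification. Put
$\gamma_t=\Lambda(t+1)-\Lambda(t)$. On the cell $(s,t)$, almost surely,
\begin{align*}
 Z_{ij}\to z_{st}=\big(\mathbf 1\{s=t\},\
 \Lambda(t)+\gamma_t\mathbf 1\{s=t\},\ \Lambda(t)+\gamma_t/3\big)'.
\end{align*}
Thus $\I_0$ exists, and $b'\I_0b=0$ only if $b'z_{st}$ does not depend on
$t$. In that case the cells with $s\neq t$ show that
$b_2\Lambda(t)+b_3(\Lambda(t)+\gamma_t/3)$ is constant in $t$. The cells with
$s=t$ then give $b_1+b_2\gamma_t=0$ for all $t$. Since
$\gamma_0\neq\gamma_1$, it follows that $b_1=b_2=0$. Since
$\Lambda(t)+\gamma_t/3$ is strictly increasing, also $b_3=0$. So $\I_0$ is
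nonsingular. For large $n$, the indices $Z_{ij}'\beta+A_i$ therefore
determine $(\beta,A)$, and the expected log-likelihood has the unique
maximizer $(\beta_0,A_0)$. This is the identification assumption of
\citet{wu}.

\textit{Step 2. The bias.}
Here $V_j=0$, so $\hat\beta-\beta_0=O_p(n^{-1})$ by Theorem \ref{linear}. Use
the notation of Lemma \ref{score} at $\beta=\hat\beta$. Then
$u=\hat Z'(\hat\beta-\beta_0)$ is uniformly $O_p(n^{-1})$, and
$\|h\|=O_p(n^{-1/2})$. Let $R^1$ be the first coordinate of $R$. With
probability tending to one, the first-order condition for the coefficient on
$W$ holds, and with (\ref{foc}) it gives $\av{R^1(G-\hat Q)}=0$. Since
$\av{wR^1\hat Z'}\xrightarrow{p}a'$, (\ref{cancel}) yields
\begin{align}
 n\,a'(\hat\beta-\beta_0)=n\av{R^1(G-Q)}-n\av{R^1r}+o_p(1).
 \label{bias}
\end{align}
By (P1) and the Berry--Esseen inequality, the first term on the right
converges in law to $N(0,-\beta_0'\I_0\beta_0)$.

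Up to an error $O(u_{ij}^2+|u_{ij}h_i|)$, whose average is $o_p(n^{-1})$, the
remainder $r_{ij}$ in (\ref{taylor}) equals
\begin{align*}
 f(W_{ij},\tau_i+h_i)-f(W_{ij},\tau_i)-f_\tau(W_{ij},\tau_i)h_i.
\end{align*}
This is zero when $W_{ij}=0$, because $f(0,\tau)=\tau$. It is at most
$-ch_i^2$ when $W_{ij}=1$, because
$f_{\tau\tau}(1,\tau)\leqslant-2(e-1)/e^2$. With probability tending to one,
the share of entries with $W_{ij}=1$ lies between $1/4$ and $1/2$ in every
row, and then $R^1_{ij}\geqslant c$ at those entries. Also,
$|g_i|\leqslant C(|h_i|+\max_j|u_{ij}|)$ by (\ref{foc}). Hence, for some
$c,c'>0$,
\begin{align*}
 -n\av{R^1r}\geqslant cn\|h\|^2-o_p(1)\geqslant c'n\|g\|^2-o_p(1).
\end{align*}
Given $X$, the variables $ng_i^2$ are independent, with bounded variances and
with means bounded away from zero. By Chebyshev's inequality, their average
$n\|g\|^2$ exceeds a positive constant with probability tending to one. The
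same is then true of $-n\av{R^1r}$, and the claim follows from (\ref{bias}).
\end{proof}

\end{document}
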